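# A Mean-to-Median Transition in Dynamic Competitive Information Spread with Confirmation Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two equally strong information sources compete for a continuous-time Friedkin–Johnsen network whose members discount distant messages. The sources may revise their messages at any time, and the payoff is the long-run average of a monotone Lipschitz function of the opinions. We determine the asymptotic value of this zero-sum game on both sides of a phase transition, and give explicit feedback strategies. Let $\beta$ and $\mu$ be the strengths of the sources and of peer influence, relative to the attachment to innate opinions. Suppose that the individuals share a Gaussian, exponential or similarly skewed bias function, under which a message pulls hardest at distance $\varepsilon<1/2$. If $\beta,\mu\to\infty$ with $\beta/\mu^3\to0$ on a fixed strongly connected network, the outcome is consensus at a centrality-weighted mean of the innate opinions, clipped to $[\varepsilon,1-\varepsilon]$. If $\beta\to\infty$ with $\beta/\mu^3\to\infty$, the network drops out, and the value is a generalized median of the innate opinions in the sense of Moulin. The median formula is exact in the limit for payoffs that saturate within $\varepsilon$ of the extremes, and is correct to within $\varepsilon$ otherwise.

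## I. Introduction

Most models of opinion formation descend from the DeGroot model [1], in which individuals repeatedly average the opinions of their neighbors. Friedkin and Johnsen [2] added an attachment to innate opinions. Hegselmann and Krause [3] let individuals ignore opinions far from their own, and Deffuant et al. [4] replaced this cutoff by a Gaussian weight. Distance-dependent weights are now a standard description of confirmation bias (CB), and Mao et al. [5] applied them to the influence of information sources on a network.

Under CB, a message close to the audience changes little, and a distant one is disregarded. Mao, Akyol and Hovakimyan [6] turned this trade-off into a zero-sum game between two sources. They found a unique pure Nash equilibrium, in which at most one source leaves its extreme position. In their game the bias is piecewise linear and too weak to cut a source off, and each source chooses one message, outside the range of innate opinions, for all time.

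Under strong CB, however, a source can approach its audience and then lead it away, so the game becomes dynamic. For one source, Hegselmann et al. [7] showed that computing the best campaign is already very difficult with eleven individuals. Chen and Zaman [8] constructed nudging policies, and Grünter et al. [9] proved a greedy policy optimal when each individual receives a personal message. For competing sources, Etesami [10] studied the allocation of budgets over time, Gentil and Bhaya [11] studied one-step-ahead play with linear dynamics, and Galante et al. [12] modeled rival online influencers. Bayiz et al. [13] formulated a feedback game with distance-dependent exposure and approximated its local equilibria numerically. We know of no earlier formula for the long-run value of a feedback messaging game with CB on a general network.

This paper gives such formulas for two sources of equal strength $\beta$, as $\beta\to\infty$. Let $\mu$ be the strength of peer influence. Suppose that the individuals share one bias function, under which the pull of a message has a single smooth peak, at distance $\varepsilon$. There are three regimes.

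- **Midpoint.** If $\varepsilon\ge1/2$, which is the range of bias considered in [6], competition erases the innate opinions and produces consensus at $1/2$.
- **Mean.** If $\varepsilon<1/2$, the network is strongly connected and $\beta\ll\mu^3$, the sources cancel. The public reaches the consensus it would have approached without them, clipped to $[\varepsilon,1-\varepsilon]$.
- **Median.** If $\varepsilon<1/2$, the pull falls off more slowly than it rises, and $\beta\gg\mu^3$, the network becomes irrelevant. When the payoff is the $c$-weighted average of the clipped opinions, the value tends to
$$\operatorname{med}(s_1,\dots,s_n,b_0,\dots,b_n),\qquad b_j=\varepsilon+(1-2\varepsilon)\sum_{i>j}c_i,\tag{1}$$
where $s_1\le\dots\le s_n$ are the innate opinions.

Formula (1) is a median with $n+1$ phantom voters, the form of Moulin's strategy-proof voting rules [14]. Such medians are known to arise when voters manipulate an average [15]. Here the individuals do not act strategically, and the median is produced by the two sources that compete for them.

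The proofs use the classical method of aiming a control by a Lyapunov function [16]. Each source aims at a suitable weighted mean of the opinions. The rival can then gain nothing from the first two moments of the weighted opinion distribution, and the third moment decides the game.

Section II describes the model and Section III the game. Section IV states the main results, and Section V gives their consequences and a version for heterogeneous CB. Section VI contains examples and Section VII concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Notation

We write $r_+=\max\{r,0\}$, $\mathbf 1$ for the all-ones vector, $\mathbb I\{\cdot\}$ for an indicator, and $\operatorname{med}$ for the median. Vector inequalities are componentwise. For a bounded measurable function of time,
$$\langle f\rangle\triangleq\limsup_{T\to\infty}\frac1T\int_0^Tf(t)\,dt .$$
The density of a set of times is the value of $\langle\cdot\rangle$ on its indicator. "Eventually" means for all sufficiently large $t$. The constant $C$ may change from line to line.

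### B. Opinion Dynamics

There are $n\ge2$ individuals and two sources, named Hank and Georgia as in [6]. Opinions evolve by
$$\dot x_i=a_i(s_i-x_i)+\mu\sum_jw_{ij}(x_j-x_i)+\beta\,\psi(h-x_i)+\beta\,\psi(g-x_i).\tag{2}$$
The terms have the following meaning.

1. $x_i(t)\in[0,1]$ is the opinion of individual $i$, and $s_i\in[0,1]$ is her innate opinion. Individuals are labeled so that $s_1\le\dots\le s_n$.
2. $a_i\in[\underline a,1]$ is her resistance, where $\underline a>0$.
3. $W=[w_{ij}]$ is nonnegative with row sums at most $1$, and $\mu\ge0$. The network may be directed.
4. $h(t),g(t)\in[0,1]$ are the messages of Hank and Georgia, and $\beta>0$. Each message is broadcast to everyone.
5. $\psi(d)=d\,\phi(|d|)$ is the pull of a message at signed distance $d$. The bias function $\phi:[0,\infty)\to[0,1]$ is Lipschitz and nonincreasing.

No term of (2) points out of $[0,1]^n$, so this cube is invariant.

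**Assumption 1 (single peak).** For some $\varepsilon>0$, $\psi$ is strictly increasing on $[0,\varepsilon]$ and nonincreasing on $[\varepsilon,\infty)$. It is $C^3$ on an interval $[\varepsilon-r_0,\varepsilon+r_0]$ with $0<r_0<\varepsilon$, and $\psi''(\varepsilon)<0$.

We denote by $L$ the maximum of $|\psi'''|/6$ on this interval.

**Assumption 2 (skewed peak).** $\phi$ is positive, and there is $c_0>0$ such that $\psi(\varepsilon+r)-\psi(\varepsilon-r)\ge c_0r^3$ for $r\in[0,1]$.

**Remark 1.** Both assumptions hold for $\phi(d)=e^{-d^2/2\varepsilon^2}$ and for $\phi(d)=e^{-d/\varepsilon}$. In both cases, for $0<r<1$,
$$\log\frac{\psi(\varepsilon+\varepsilon r)}{\psi(\varepsilon-\varepsilon r)}=\log\frac{1+r}{1-r}-2r\ge\frac{2r^3}{3},$$
while $\psi(\varepsilon-\varepsilon r)\le0<\psi(\varepsilon+\varepsilon r)$ for $r\ge1$.

**Remark 2.** The weight $\beta-\gamma|d|$ of [6], with $\gamma>0$ and truncated at zero, corresponds to $\phi(d)=(1-d/2\varepsilon)_+$ with $\varepsilon=\beta/2\gamma$. It satisfies Assumption 1 with $L=0$, but not Assumption 2. The condition $\beta\ge\gamma$ of [6] reads $\varepsilon\ge1/2$. The dynamics of [6] run in discrete time and transfer any weight withheld from a source to the innate opinion. In (2) the resistance is fixed, so our theorems do not contain those of [6].

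## III. Problem Formulation

Let $F:[0,1]^n\to\mathbb R$ be nondecreasing and $1$-Lipschitz in the maximum norm. Examples are the centrality-weighted average of [6], any other weighted average, and any quantile. Hank maximizes the long-run average of $F(x(t))$, and Georgia minimizes it.

A *strategy* is a Lipschitz map from the current opinion vector to a message.

**Definition 1.** A strategy of Georgia *guarantees* $v$ if $\langle F(x)\rangle\le v$ for every initial state and every measurable signal $h(\cdot)$. A strategy of Hank guarantees $v$ if $\langle-F(x)\rangle\le-v$ for every initial state and every measurable $g(\cdot)$. The game *has value $v$ within $\zeta$* if Georgia can guarantee $v+\zeta$ and Hank can guarantee $v-\zeta$.

Two such strategies form a $2\zeta$-Nash equilibrium from every initial state. The guarantees hold path by path, so they also cover randomized and history-dependent deviations. We say that the value *tends to* $v$ if one can take $\zeta\to0$.

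We address three questions.

- **Q1:** What is the value, and which strategies secure it?
- **Q2:** Do these strategies lead to moderation or to polarization?
- **Q3:** How much does a source lose by keeping its message fixed?

For $\varepsilon<1/2$, let $\operatorname{clip}(r)=\operatorname{med}(\varepsilon,r,1-\varepsilon)$, applied to vectors componentwise, and put
$$\Gamma\triangleq\max_x|F(x)-F(\operatorname{clip}x)|\le\varepsilon .$$
We call $F$ *saturated* if $\Gamma=0$. An example is the *clipped average* $\sum_ic_i\operatorname{clip}(x_i)$, where $c$ is a probability vector.

## IV. Nash Equilibrium

### A. Weak CB: The Midpoint

When $\varepsilon\ge1/2$, an off-center opinion leaves one source too little room to pull at full force. Appendix B proves the following consequence.

**Theorem 1.** Under Assumption 1 with $\varepsilon\ge1/2$, the value tends to $F(\tfrac12\mathbf 1)$ as $\beta\to\infty$, uniformly in $\mu$, the network and the innate opinions.

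### B. Strong CB and Strong Peer Influence: The Mean

For a strongly connected network, let $\pi$ be the positive probability vector satisfying $\sum_i\pi_iw_{ij}=\pi_j\sum_lw_{jl}$ for all $j$. Define
$$\widehat s\triangleq\frac{\sum_i\pi_ia_is_i}{\sum_i\pi_ia_i},\qquad \eta\triangleq\mu^{-1/2}+\Big(\frac{L\beta}{\mu^3}\Big)^{1/4}.$$
Without sources, the steady state of (2) approaches $\widehat s\,\mathbf 1$ as $\mu\to\infty$. The next theorem is proved in Appendix C.

**Theorem 2.** Let Assumption 1 hold with $\varepsilon<1/2$, let $\mu>0$, and let the network be strongly connected. Put $v=\operatorname{clip}(\widehat s)$. Georgia has a strategy under which, from every initial state and whatever Hank does, eventually
$$\max_ix_i(t)\le v+C(\eta+\beta^{-1/2}).$$
Hank can likewise force $\min_ix_i(t)\ge v-C(\eta+\beta^{-1/2})$. Hence the game has value $F(v\mathbf 1)$ within $C(\eta+\beta^{-1/2})$. The constant depends only on $\psi$, $\underline a$ and $W$. If $\widehat s\in[\varepsilon,1-\varepsilon]$, the term $\beta^{-1/2}$ can be omitted.

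### C. Strong CB and Strong Sources: The Median

For $j=0,\dots,n$, define three polarized profiles, each of which changes value after its $j$th entry:
$$\underline b^{\,j}=(0,\dots,0,1-\varepsilon,\dots,1-\varepsilon),\quad b^j=(\varepsilon,\dots,\varepsilon,1-\varepsilon,\dots,1-\varepsilon),\quad \overline b^{\,j}=(\varepsilon,\dots,\varepsilon,1,\dots,1).$$
Let
$$V_{\rm med}\triangleq\operatorname{med}\big(F(s_1\mathbf 1),\dots,F(s_n\mathbf 1),F(b^0),\dots,F(b^n)\big),\qquad\delta\triangleq\Big(\frac{\mu^3}{\beta}\Big)^{1/3}+\beta^{-1/4}.\tag{3}$$
For a weighted average, clipped or not, $V_{\rm med}$ equals (1). For $\delta<1$ and $j=1,\dots,n$, define the strategies
$$G_j(x)=\Big((1-\delta)\max_{i\le j}x_i+\delta\max_ix_i-\varepsilon\Big)_+,\qquad H_j(x)=\min\Big\{1,\ (1-\delta)\min_{i\ge j}x_i+\delta\min_ix_i+\varepsilon\Big\}.$$
Under $G_j$, Georgia treats individuals $1,\dots,j$ as her coalition. She stands at distance $\varepsilon$ below its highest member, with a small correction toward the highest member of the whole public. Our main result is proved in Appendix D.

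**Theorem 3.** Let Assumptions 1 and 2 hold with $\varepsilon<1/2$. There are $C,\delta_0>0$, depending only on $\psi$ and $\underline a$, such that the following hold for every $n$, every network and all innate opinions, whenever $\delta\le\delta_0$.

1. $G_j$ guarantees $\max\{F(s_j\mathbf 1),F(\overline b^{\,j})\}+C\delta$, and $H_j$ guarantees $\min\{F(s_j\mathbf 1),F(\underline b^{\,j-1})\}-C\delta$.
2. The game has value $V_{\rm med}$ within $\Gamma+C\delta$. To secure it, Georgia uses $G_j$ for the last $j$ with $F(s_j\mathbf 1)\le V_{\rm med}$, and Hank uses $H_{j'}$ for the first $j'$ with $F(s_{j'}\mathbf 1)\ge V_{\rm med}$. A source with no such index may use any strategy.

**Remark 3.** The strategy $G_j$ leaves Hank two options. If he contests Georgia's coalition, the two messages together draw everyone else down to it, and nobody remains much above $\max\{s_j,\varepsilon\}$. If he protects the others, Georgia takes her coalition down to $\varepsilon$. The median (3) identifies the coalition for which Hank's better option is least valuable.

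**Remark 4.** Neither $V_{\rm med}$ nor the strategies involve $W$ or the resistances. The proof uses only the bounds on $a_i$ and $w_{ij}$ at each instant. Theorem 3 therefore also holds when the peer weights vary measurably in time or are Lipschitz functions of the opinions. This includes CB among peers.

### D. The Transition

The following is immediate from Theorems 2 and 3.

**Corollary 1.** Fix a strongly connected network, a bias function with $\varepsilon<1/2$ and a saturated $F$, and let $\beta,\mu\to\infty$. Under Assumptions 1 and 2, the value tends to
$$\begin{cases}F(\operatorname{clip}(\widehat s)\,\mathbf 1),&\text{if }\beta/\mu^3\to0,\\[2pt] V_{\rm med},&\text{if }\beta/\mu^3\to\infty.\end{cases}$$
For the truncated linear bias of Remark 2, it tends to $F(\operatorname{clip}(\widehat s)\mathbf 1)$ whatever the ratio $\beta/\mu^3$ does.

The two limits differ in general (Section VI). Thus the exponent $3$ is sharp, and Assumption 2 cannot be removed from Theorem 3.

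**Remark 5.** The exponent has a simple heuristic explanation. When the sources stand at $z\pm\varepsilon$, an individual at $z+\sigma$ is drawn toward $z$ with a force of order $\beta\sigma^3$. Against innate attachments of order $1$, this compresses the public to a width of order $\beta^{-1/3}$. At that width peer influence has size $\mu\beta^{-1/3}$, which is negligible exactly when $\beta\gg\mu^3$.

## V. Impact of CB and Innate Opinions

The three corollaries below are proved in Appendix E. Each assumes the hypotheses of Theorem 3 and that $\delta$ is sufficiently small. The threshold for $\delta$ and the implied constants may depend on $s$ and $F$.

### A. Consensus or Polarization

**Corollary 2.** Let $F$ be a clipped average, suppose $v=V_{\rm med}\in(\varepsilon,1-\varepsilon)$, and let both sources play as in part 2 of Theorem 3.

1. If $v$ is one of the innate opinions, then $\langle\max_i|x_i-v|\rangle=O(\delta)$, and eventually $(g,h)=(v-\varepsilon,v+\varepsilon)+O(\delta)$.
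2. Otherwise, outside a set of times of density $O(\delta)$, we have $(g,h)=(0,1)$, every individual with $s_i<v$ has $x_i\le\varepsilon$, and every other individual has $x_i\ge1-\varepsilon$.

So either both sources moderate and the public agrees, or neither moderates and the public splits. The first outcome cannot occur in the static game of [6].

### B. Elections

Definition 1 also applies to payoffs that count votes. For these the equilibrium is exact at finite $\beta$.

**Corollary 3.** Suppose that no $s_i$ equals $1/2$, and let $F(x)$ be a nondecreasing function of the set $\{i:x_i>1/2\}$. Then the game has an exact Nash equilibrium in pure strategies, with value $F(s)$. In it, everyone is eventually on the same side of $1/2$ as her innate opinion.

### C. Constant Messages

**Corollary 4.** Let $F(x)=\frac1n\sum_ix_i$ and $s_i=\frac{i-1}{n-1}$. Hank can guarantee $\frac12-\varepsilon-C\delta$. Against any constant message $h$, Georgia has a strategy that holds the payoff to at most $\frac14+3\varepsilon+\frac1n$ from every initial state.

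### D. Heterogeneous CB

Now let each individual have her own pull $\psi_i(d)=d\,\phi_i(|d|)$, where $\phi_i:[0,1]\to[0,1]$ is Lipschitz. We drop Assumptions 1 and 2, and allow *reactive* strategies, which may also depend on time and on the rival's current message. Let $x^\circ$ be the steady state of (2) without sources. Appendix F proves the following result, which is informative when $(1+\mu/\underline a)\varepsilon$ is small.

**Theorem 4.** Fix the network, $\mu$, the functions $\phi_i$ and $\varepsilon\in(0,1/2)$. Put $\zeta=5\varepsilon(1+\mu/\underline a)$, and allow reactive strategies.

1. If every $\phi_i$ is positive and $\psi_i(d)<\psi_i(\varepsilon)$ for $d\in(\varepsilon,1]$, then for all sufficiently large $\beta$ the game has value $V_{\rm med}$ within $\zeta$.
2. If every $\phi_i$ vanishes on $[\varepsilon,1]$, then for every $\beta$ the game has value $F(x^\circ)$ within $\zeta$.

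With powerful sources, it therefore matters whether distant messages are heavily discounted or ignored entirely. In part 2, the strategy uses only $\varepsilon$, $\underline a$, a clock and the rival's message.

**Remark 6.** Reacting confers no advantage over a finite horizon. For differential games with bounded Lipschitz data and compact control sets, the upper and lower values defined by nonanticipating strategies coincide under Isaacs' condition [18]. That condition holds here because $g$ and $h$ enter (2) through separate terms. The estimates in Appendix F are uniform over the rival's signal, so they also bound the limit points of the finite-horizon average values.

## VI. Numerical Examples

The figures below are evaluations of the formulas above, not simulations. Take five individuals on a cycle with $w_{i,i\pm1}=1/2$ and $a_i=1$. Let the bias be Gaussian with $\varepsilon=0.05$, and let $F$ be the clipped average with equal weights. The phantoms in (1) are $0.95,\ 0.77,\ 0.59,\ 0.41,\ 0.23,\ 0.05$.

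| Innate opinions | Limit for $\beta\ll\mu^3$ | Limit for $\beta\gg\mu^3$ | Play for $\beta\gg\mu^3$ |
|---|---|---|---|
| $(0.1,0.2,0.55,0.6,0.65)$ | $0.42$ | $0.55$ | consensus, $(g,h)\approx(0.5,0.6)$ |
| $(0.1,0.2,0.3,0.6,0.65)$ | $0.37$ | $0.41$ | two camps, $(g,h)=(0,1)$ |

In the first row, strengthening both sources equally moves the public from Georgia's side of $1/2$ to Hank's. The same two limits hold there for the unclipped average. For the second limit, apply part 1 of Theorem 3 with $j=3$, since that payoff has $F(\overline b^{\,3})=0.43\le0.55\le0.57=F(\underline b^{\,2})$. The second row shows that changing one innate opinion can turn consensus into polarization.

## VII. Conclusion

For two equally powerful sources and a common skewed bias function with $\varepsilon<1/2$, dynamic competition aggregates innate opinions by one of two rules. Below the scale $\beta\asymp\mu^3$, on a strongly connected network, the rule is a clipped centrality-weighted mean. Above this scale it is a generalized median that ignores the network, exactly for saturated payoffs and within $\varepsilon$ for the others.

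The following problems remain open.

- The value when $\beta/\mu^3$ tends to a positive constant.
- The exact limit in the median regime for unsaturated payoffs, when the two bounds in part 1 of Theorem 3 do not meet.
- Sources of unequal strength, and multidimensional opinions.

## Appendix A: Auxiliary Results

Replacing all opinions and messages $r$ by $1-r$, reversing the labels and negating the payoff preserves the model and exchanges the two sources. It therefore suffices to prove Georgia's guarantees. Throughout, $y=\max_ix_i$, and differential inequalities hold for almost every $t$. We use three elementary facts.

- **(F1)** A maximum of some of the $x_i(t)$ is Lipschitz in $t$. Almost everywhere, its derivative equals $\dot x_i$ for each $i$ attaining it. A Lipschitz function has zero derivative almost everywhere on a level set.
- **(F2)** If a bounded Lipschitz function satisfies $\dot P\le-\kappa<0$ whenever $P>b$, then eventually $P\le b$.
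- **(F3)** If $x\le x'+\zeta\mathbf 1$ with $\zeta\ge0$, then $F(x)\le F(x')+\zeta$.

For the next two lemmas, let Assumption 1 hold with $\varepsilon<1/2$. Write the loss of pull away from the peak as
$$p(r)\triangleq\psi(\varepsilon)-\psi(\varepsilon+r)=kr^2+R(r),\qquad k=-\tfrac12\psi''(\varepsilon)>0 .$$
Taylor's theorem gives $|R(r)|\le L|r|^3$ for $|r|\le r_0$. The function $p$ is locally Lipschitz, is $C^3$ near $0$, and is positive away from $0$. So there are $k_0,K>0$ such that on $[-3,3]$
$$p(r)\ge k_0r^2,\qquad |p'(r)|\le K|r|,\qquad |R'(r)|\le Kr^2,\tag{4}$$
the last two almost everywhere.

**Lemma 1.** Let $\xi$ be a random variable with $\mathbb E\xi=0$ and $|\xi|\le\omega\le r_0/2$. Then $\mathbb E[p(\xi)-p(u-\xi)]\le9L\omega^3$ for every real $u$.

*Proof.* The function $p$ is nondecreasing on $[0,\infty)$, and $p(r)\ge p(r')$ whenever $r\le r'$ and $r'\in[-\varepsilon,0]$. Hence replacing $u$ by the nearest point of $[-\omega,\omega]$ does not increase $p(u-\xi)$. For $|u|\le\omega$, the quadratic part of $p$ contributes $-ku^2\le0$, and $R$ contributes at most $L\omega^3+L(2\omega)^3$. ∎

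**Lemma 2.** Let Assumption 2 also hold. There is $\delta_0\in(0,1/2)$, depending only on $\psi$, such that for $0<\delta\le\delta_0$, $\sigma\in[0,1]$ and $|u|\le2$,
$$\Phi(u)\triangleq(1-\delta)\big[p(-\delta\sigma)-p(u)\big]+\delta\big[p(\sigma-\delta\sigma)-p(u-\sigma)\big]\le-\tfrac12c_0\delta\sigma^3 .$$

*Proof.* Take $\delta(k_0+K)\le k_0/2$. By (4),
$$\Phi(0)-\Phi(u)\ge(1-\delta)k_0u^2-\delta K|u|(\sigma+|u|)\ge|u|\big(\tfrac12k_0|u|-K\delta\sigma\big).$$
So $\Phi(u)\le\Phi(0)$ when $|u|\ge2K\delta\sigma/k_0$, and it suffices to treat $|u|\le2K\delta\sigma/k_0$.

The quadratic part of $p$ contributes exactly $-k(u-\delta\sigma)^2\le0$ to $\Phi(u)$. For the remainder, (4) gives
$$|R(-\delta\sigma)|+|R(u)|\le C\delta^3\sigma^3,\qquad|R(\sigma-\delta\sigma)-R(\sigma)|+|R(u-\sigma)-R(-\sigma)|\le C\delta\sigma^3 .$$
Thus $\Phi(u)\le\delta[R(\sigma)-R(-\sigma)]+C\delta^2\sigma^3$. Assumption 2 gives
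$$R(\sigma)-R(-\sigma)=\psi(\varepsilon-\sigma)-\psi(\varepsilon+\sigma)\le-c_0\sigma^3,$$
and the claim follows once $C\delta\le c_0/2$. ∎

## Appendix B: Proof of Theorem 1

We prove a bound for every $\varepsilon$, since it is needed again below. Put $\rho=\min\{\varepsilon,1/2\}$ and let Georgia play $g=(y-\rho)_+$. Take $\zeta\in(0,\rho]$ and suppose $y>1-\rho+\zeta$. Then $g=y-\rho$ and $h-y\le\rho-\zeta$. The peer term of the highest individual is nonpositive, so
$$\dot y\le1-\beta\big[\psi(\rho)-\psi(\rho-\zeta)\big].$$
By (F2),
$$\beta\big[\psi(\rho)-\psi(\rho-\zeta)\big]\ge2\quad\Longrightarrow\quad\text{eventually }\ y\le1-\rho+\zeta.\tag{5}$$
If $\varepsilon\ge1/2$, then $\rho=1/2$, and for each $\zeta$ the condition in (5) holds for all large $\beta$. Fact (F3) and symmetry complete the proof. ∎

## Appendix C: Proof of Theorem 2

If $\widehat s>1-\varepsilon$, then (4) and (5) give $y\le1-\varepsilon+C\beta^{-1/2}$ eventually, as required. It remains to find a strategy that forces $y\le\max\{\widehat s,\varepsilon\}+C\eta$ eventually. We may assume $\eta\le r_0/2$, since otherwise a large $C$ makes the claim trivial.

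*The strategy.* Put $\omega=1/(\mu\eta)$ and $\ell=\omega\min_i\pi_i$. The definition of $\eta$ gives
$$\omega\le\eta,\qquad\frac1{\mu\omega}=\eta,\qquad L\beta\omega^3\le\eta.\tag{6}$$
We use a quadratic optimized certainty equivalent [17] as a smooth substitute for the maximum:
$$P(x)=\min_{r\in\mathbb R}\Big\{r+\frac1{2\ell}\sum_i\pi_i(x_i-r)_+^2\Big\}.$$
The minimizer $m=m(x)$ is the unique solution of $\sum_i\pi_i(x_i-m)_+=\ell$, so $y-\omega\le m<y$. The map $m$ is monotone and commutes with adding constants, hence it is Lipschitz. Set
$$e_i=(x_i-m)_+,\qquad q_i=\pi_ie_i/\ell,\qquad\bar x=\sum_iq_ix_i .$$
Then $q$ is a probability vector supported on individuals with $x_i\in[y-\omega,y]$. By the envelope theorem, $\nabla P=q$. Also $P=(m+\bar x)/2$, so
$$y-\omega\le P\le\bar x\le y .$$
Georgia plays $g=(\bar x-\varepsilon)_+$. We bound the three parts of $\dot P=\sum_iq_i\dot x_i$ when $P>\varepsilon$.

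*Sources.* Here $g=\bar x-\varepsilon$. Write $h=\bar x+\varepsilon+u$ and $\xi_i=x_i-\bar x$. The two pulls on individual $i$ sum to $p(\xi_i)-p(u-\xi_i)$. By Lemma 1, the sources contribute at most $9L\beta\omega^3$.

*Peers.* By strong connectivity, there is $\nu>0$ such that, for all $f\in\mathbb R^n$,
$$\tfrac12\sum_{i,j}\pi_iw_{ij}(f_i-f_j)^2\ge\nu\sum_i\pi_i(f_i-\pi^\top f)^2,$$
because both quadratic forms vanish exactly on constant vectors. Let $\chi\ge0$ be given by $\chi^2=\sum_i\pi_i(e_i/\ell-1)^2$.

If $e_i>0$, then $x_j-x_i\le e_j-e_i$. The definition of $\pi$ gives $\sum_{i,j}\pi_iw_{ij}(e_j^2-e_i^2)=0$. The peers therefore contribute at most
$$\frac\mu\ell\sum_{i,j}\pi_iw_{ij}e_i(e_j-e_i)=-\frac\mu{2\ell}\sum_{i,j}\pi_iw_{ij}(e_i-e_j)^2\le-\mu\nu\ell\chi^2 .$$

*Innate opinions.* By Cauchy–Schwarz, $\sum_i|q_i-\pi_i|\le\chi$. With $\widehat a=\sum_i\pi_ia_i\ge\underline a$,
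$$\sum_iq_ia_i(s_i-x_i)\le\sum_iq_ia_i(s_i-y)+\omega\le\widehat a(\widehat s-y)+\chi+\omega .$$

Add the three bounds, and use $\chi-\mu\nu\ell\chi^2\le1/(4\mu\nu\ell)$ and (6). This gives
$$\dot P\le\widehat a(\widehat s-P)+C\eta\qquad\text{whenever }P>\varepsilon .$$
By (F2), eventually $y\le P+\omega\le\max\{\widehat s,\varepsilon\}+C\eta$. Hank's bound follows by symmetry, and the statement about the value follows from (F3). ∎

## Appendix D: Proof of Theorem 3

Take $\delta_0$ from Lemma 2, and let Georgia play $G_j$. Put
$$z=\max_{i\le j}x_i,\qquad\sigma=y-z,\qquad P=(1-\delta)z+\delta y=z+\delta\sigma .$$

*Step 1: The drift of $P$.* Suppose $P>\varepsilon$, so that $g=z+\delta\sigma-\varepsilon$. Write $h=z+\varepsilon+u$, where $|u|\le2$. The two pulls sum to $p(-\delta\sigma)-p(u)$ at opinion $z$, and to $p(\sigma-\delta\sigma)-p(u-\sigma)$ at opinion $y$. So the sources contribute $\beta\Phi(u)$ to $\dot P$.

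The peer term is at most $\mu\sigma$ at $z$, and is nonpositive at $y$. If $i\le j$ attains $z$, the innate terms contribute at most
$$a_i(s_i-z)+2\delta\le a_i(s_j-P)+3\delta .$$
By (F1) and Lemma 2,
$$\dot P\le a_i(s_j-P)+3\delta+\mu\sigma-\tfrac12c_0\beta\delta\sigma^3 .$$
We have $\mu\le\delta\beta^{1/3}$, and $r\le\frac14c_0r^3+C$ for all $r\ge0$. Taking $r=\beta^{1/3}\sigma$ gives $\mu\sigma\le\frac14c_0\beta\delta\sigma^3+C\delta$. Hence
$$\dot P\le a_i(s_j-P)+C\delta-\tfrac14c_0\beta\delta\sigma^3\qquad\text{whenever }P>\varepsilon.\tag{7}$$

*Step 2: Two consequences.* Since $a_i\ge\underline a$, (7) and (F2) show that eventually
$$P\le\max\{s_j,\varepsilon\}+C\delta.\tag{8}$$
Next, the function $E=(P-\varepsilon)_+$ takes values in $[0,1]$. By (7) and (F1),
$$\dot E\le C-\tfrac14c_0\beta\delta\,\sigma^3\,\mathbb I\{P>\varepsilon\}.$$
Averaging over time and using $\beta\delta^4\ge1$, we get $\langle\sigma^3\mathbb I\{P>\varepsilon\}\rangle\le C/(\beta\delta)\le C\delta^3$. Jensen's inequality then gives
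$$\langle\sigma\,\mathbb I\{P>\varepsilon\}\rangle\le C\delta.\tag{9}$$

*Step 3: The payoff.* When $P\le\varepsilon$, we have $z\le\varepsilon$ and so $x\le\overline b^{\,j}$. When $P>\varepsilon$, we use $y\le P+\sigma$ and (8). Since $\varepsilon\mathbf 1\le\overline b^{\,j}$, (F3) shows that in both cases, eventually,
$$F(x)\le\max\{F(s_j\mathbf 1),F(\overline b^{\,j})\}+C\delta+\sigma\,\mathbb I\{P>\varepsilon\}.$$
Together with (9) and symmetry, this proves part 1.

*Step 4: The median.* Let $j$ be the number of indices $i$ with $F(s_i\mathbf 1)\le V_{\rm med}$. At least $n+1$ of the $2n+1$ numbers in (3) are at most $V_{\rm med}$. So at least $n+1-j$ of the numbers $F(b^0)\ge\dots\ge F(b^n)$ are at most $V_{\rm med}$. Therefore
$$F(b^j)\le V_{\rm med},\qquad\text{and}\qquad F(s_j\mathbf 1)\le V_{\rm med}\ \text{ if }j\ge1.\tag{10}$$
Since $\operatorname{clip}(\overline b^{\,j})=b^j$, we have $F(\overline b^{\,j})\le V_{\rm med}+\Gamma$. If $j\ge1$, part 1 shows that $G_j$ guarantees $V_{\rm med}+\Gamma+C\delta$. If $j=0$, every strategy does, because $\overline b^{\,0}=\mathbf 1$. Symmetry gives Hank's guarantee. ∎

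## Appendix E: Proofs of Corollaries 2–4

### Proof of Corollary 2

Since $F(b^0)=1-\varepsilon>v>\varepsilon=F(b^n)$, (10) and its mirror image show that both indices $j,j'$ exist. Here $j$ is the last index with $s_j\le v$, and $j'$ is the first with $s_{j'}\ge v$. Let
$$Q=(1-\delta)\min_{i\ge j'}x_i+\delta\min_ix_i$$
be Hank's counterpart of $P$. The mirror image of (8) says that eventually $Q\ge\min\{s_{j'},1-\varepsilon\}-C\delta$.

In case 1, $j'\le j$ and $s_j=s_{j'}=v$. So eventually
$$v-C\delta\le Q\le x_j\le P\le v+C\delta .$$
This gives the stated messages. It also shows that eventually $P>\varepsilon$ and $Q<1-\varepsilon$. Then (9) and its mirror image give $\langle\max_i|x_i-v|\rangle=O(\delta)$.

In case 2, $j'=j+1$ and $\max\{s_j,\varepsilon\}<v<\min\{s_{j'},1-\varepsilon\}$. So $\sigma\ge Q-P$ eventually exceeds a positive constant independent of $\delta$. By (9), the times with $P>\varepsilon$ have density $O(\delta)$, and by symmetry so do those with $Q<1-\varepsilon$. At all other times the stated conclusions hold. ∎

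### Proof of Corollary 3

Let $j$ be the number of innate opinions below $1/2$. If $j\ge1$ and $\delta$ is small, (8) shows that $G_j$ eventually keeps $x_1,\dots,x_j$ below $1/2$. It therefore guarantees $F(s)$. If $j=0$, any strategy guarantees $F(s)$. Symmetrically, Hank keeps $x_{j+1},\dots,x_n$ above $1/2$ and guarantees $F(s)$. ∎

### Proof of Corollary 4

The numbers in (1) are symmetric about $1/2$, so $V_{\rm med}=1/2$ and Theorem 3 gives the first claim.

Now let $h$ be constant. If $g=0$ and $y>\max\{h,3\varepsilon\}$, then $\dot y\le1-\beta\psi(1)<0$. So if $g=0$ eventually, then $y\le\max\{h,3\varepsilon\}$ eventually. When $h<3\varepsilon$, the strategy $g=0$ therefore suffices.

When $h\ge3\varepsilon$, let $j\ge1$ be the number of innate opinions that are at most $h-2\varepsilon$, and let Georgia play $G_j$. By (8), eventually $u=h-z-\varepsilon\ge\varepsilon/2$, and so
$$\Phi(u)\le C\delta-\tfrac12p(\varepsilon/2)\le-\tfrac14p(\varepsilon/2).$$
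Whenever $P>\varepsilon$, we then have $\dot P\le1+\mu-\frac14\beta p(\varepsilon/2)$. This is negative for small $\delta$, because $\mu\le\delta\beta^{1/3}$ and $\beta\ge\delta^{-4}$.

Hence eventually $P\le\varepsilon$, $g=0$ and $y\le h$. Since $j/n\ge h-2\varepsilon-1/n$, eventually
$$F(x)\le\varepsilon+h(1-j/n)\le h(1-h)+3\varepsilon+\tfrac1n\le\tfrac14+3\varepsilon+\tfrac1n .\qquad∎$$

## Appendix F: Proof of Theorem 4

### Case A: Positive Bias Functions

Choose $j$ as in (10). If $j=0$, then $F\le V_{\rm med}+\varepsilon$ everywhere. Otherwise define $z$ and $\sigma$ as in Appendix D, and let Georgia play
$$g=\big(z-\operatorname{med}(0,h-z,\varepsilon)\big)_+ .$$
Put
$$\kappa=\min_i\min_{d\in[2\varepsilon,1]}\min\{\psi_i(d),\ \psi_i(\varepsilon)-\psi_i(d)\}\in(0,1],\qquad\theta=\min\{\varepsilon,\kappa/4\},$$
and let $P=z+\theta\max\{\sigma,2\varepsilon\}$. Then $z\le P\le z+\varepsilon$.

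Suppose $P>2\varepsilon$, so that $z>\varepsilon$. For any individual at $z$, the sum of the two pulls is nonpositive. It is at most $-\kappa$ if $h-z\ge2\varepsilon$. There are two possibilities.

- If $\sigma\le2\varepsilon$, then by (F1), $\dot P=\dot z\le a_i(s_j-z)+2\mu\varepsilon$ for some $i$.
- If $\sigma>2\varepsilon$, then $\dot P=(1-\theta)\dot z+\theta\dot y$. When $h-z\ge2\varepsilon$, the weighted sum of pulls is at most $-(1-\theta)\kappa+\theta\le-\theta\kappa$. When $h-z<2\varepsilon$, both messages lie below $y$ and $y-g\ge2\varepsilon$, so it is again at most $-\theta\kappa$. Hence $\dot P\le1+\mu-\beta\theta\kappa$.

Let $\beta\ge(1+\mu)/(\varepsilon\theta\kappa)$. By (F2), eventually $P\le s_j+2\varepsilon(1+\mu/\underline a)$. Averaging the derivative of $(P-2\varepsilon)_+$ shows that the times with both $P>2\varepsilon$ and $\sigma>2\varepsilon$ have density at most $(1+\mu)/(\beta\theta\kappa)\le\varepsilon$.

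At all other large times, either $x\le b^j+\varepsilon\mathbf 1$ or $y\le s_j+4\varepsilon+2\mu\varepsilon/\underline a$. The oscillation of $F$ is at most $1$, so (10) and (F3) give $\langle F(x)\rangle\le V_{\rm med}+\zeta$.

### Case B: Bias Functions with a Cutoff

Call the moving points $2\varepsilon l-\underline a\varepsilon t/2$, $l\in\mathbb Z$, *markers*. Let $m$ be the marker nearest to $h$, taking the upper one in a tie. Georgia plays
$$g=(m-|h-m|)_+ .$$
For every individual, the two pulls then have a nonpositive sum at every marker $m'\in[\varepsilon,1]$:

- If $m'=m$, the sum is $\psi_i(h-m)-\psi_i(|h-m|)\le0$.
- If $m'>m$, then $g\le h<m'$.
- If $m'<m$, both messages are at distance at least $\varepsilon$ from $m'$.

Let $X_i=\limsup_{t\to\infty}\sup x_i(t)$, where the supremum is over initial states and signals of Hank. Put
$$A_i=a_i+\mu\sum_jw_{ij},\qquad\tau_i=\Big(a_is_i+\mu\sum_jw_{ij}X_j\Big)\Big/A_i .$$
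For large $t$, the innate and peer terms of $\dot x_i$ sum to at most $A_i(\tau_i+\varepsilon/2-x_i)$.

Consider a marker $m'\ge\tau_i+\varepsilon$ at such a time, and suppose $x_i\ge m'$. The innate and peer terms are then at most $-\underline a\varepsilon/2$, which is the velocity of the marker. The source terms are at most a constant times $x_i-m'$, because $\psi_i$ is Lipschitz. By Grönwall's inequality, $x_i$ cannot pass such a marker from below.

At any large time $t$, some marker lies in $[\tau_i+\varepsilon,\tau_i+3\varepsilon)$. At time $t-2/(\underline a\varepsilon)$ it was above $1$, and hence above $x_i$. Therefore $X_i\le\tau_i+3\varepsilon$.

Finally, $A_ix_i^\circ=a_is_i+\mu\sum_jw_{ij}x_j^\circ$. At an index attaining $D=\max_i(X_i-x_i^\circ)$, we get $D\le(1-a_i/A_i)D+3\varepsilon$. So $D\le3\varepsilon(1+\mu/\underline a)\le\zeta$. Fact (F3) and symmetry complete the proof. ∎
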